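# Deep learning is adaptive to position-dependent anisotropic smoothness down to a sharp regularity threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks estimate a function of anisotropic smoothness $\beta=(\beta_1,\dots,\beta_d)$ at the rate $n^{-2\tilde\beta/(2\tilde\beta+1)}$, where $1/\tilde\beta=\sum_i1/\beta_i$, when one global coordinate system aligns the smooth directions. The invariances that motivate this result are local, and such a system need not exist. We let every input $x$ have its own unknown, possibly curved, coordinates, and assume only that they are $\alpha$-Hölder in $x$. For integrability $2\le p\le\infty$, least squares over ordinary sparse ReLU networks attains the same rate, up to logarithms, whenever
$$\alpha\ \ge\ 1-\min_i\beta_i/\max_i\beta_i .$$
In particular, Lipschitz dependence is always enough. The threshold is sharp: on an explicit family of Besov classes, every smaller $\alpha$ makes the minimax rate polynomially slower. For $p=\infty$, any $\alpha>0$ multiplies the intrinsic dimensionality $1/\tilde\beta$ by at most $1/\alpha$. Without continuity, the curse of dimensionality can return for every estimator. The upper bounds rest on a covering result proved with Brouwer's fixed point theorem.

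## 1 Introduction

A central task of deep learning theory is to explain why networks generalize on high-dimensional inputs. Deep ReLU networks are nearly minimax optimal on Hölder and Besov spaces (Yarotsky, 2017; Schmidt-Hieber, 2020; Suzuki, 2019), but the optimal rates on those spaces deteriorate with the dimension $d$. Suzuki and Nitanda (2021) showed that anisotropy can remove this dependence. If the target has smoothness $\beta_i$ in direction $i$, the rate is governed by $\tilde\beta=(\sum_i1/\beta_i)^{-1}$, even when the inputs fill the whole cube.

Their motivation was data augmentation: the target hardly changes when an input is perturbed in certain directions. These directions depend on the input. They handled this dependence by writing $f^\circ=h\circ\varphi$ for a smooth global coordinate map $\varphi$, which is then also approximated. This is restrictive in two ways. First, a general field of directions is not tangent to any coordinate system. Second, approximating a generic $\varphi$ at a dimension-free rate requires smoothness of order $d$.

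This paper asks how much coherence between the directions at different points is really needed. We find that no integrability is needed, and that less than one derivative suffices.

**Table 1.** Squared estimation errors, without logarithms. Here $\alpha$ is the regularity of the local coordinates in the base point, and $\alpha^*=1-\min_i\beta_i/\max_i\beta_i$.

| Coordinates | Reference | Estimation error |
|---|---|---|
| Global | Suzuki and Nitanda (2021) | $n^{-2\tilde\beta/(2\tilde\beta+1)}$, plus the cost of $\varphi$ |
| Local, $\alpha\ge\alpha^*$ | Theorems 2, 3(a) | $n^{-2\tilde\beta/(2\tilde\beta+1)}$, minimax optimal |
| Local, $0<\alpha<\alpha^*$, $p=\infty$ | Theorem 2 | at most $n^{-2\alpha\tilde\beta/(2\alpha\tilde\beta+1)}$ |
| Local, $0<\alpha<\alpha^*$, $p<\infty$ | Theorem 3(b) | can be polynomially slower than $n^{-2\tilde\beta/(2\tilde\beta+1)}$ |
| Local, only measurable | Theorems 3(c), 4 | can be as slow as $n^{-O(1/d)}$ |

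The contributions are as follows.

- We show that the standard sparse deep network estimator adapts to unknown, curved, position-dependent anisotropy. It is nearly minimax optimal for every smoothness vector once $\alpha\ge\alpha^*$.
- We show that $\alpha^*$ cannot be lowered in general, already for the uniform design and $L^2$ loss.
- We show that continuity is essential even for continuous targets. A function can be very smooth along a manifold of small codimension through *every* point and still suffer the curse of dimensionality.

## 2 Problem setting and the model

We observe
$$y_i=f^\circ(x_i)+\xi_i\qquad(i=1,\dots,n).$$
The $x_i$ are i.i.d. from $P_X$ on $\Omega=[0,1]^d$, $d\ge2$, and the $\xi_i\sim N(0,\sigma^2)$ are independent of each other and of the inputs. The risk of an estimator is $\mathrm E\|\hat f-f^\circ\|^2_{L^2(P_X)}$. To avoid boundary effects, targets are defined on $\mathbb R^d$ and their smoothness is measured on $\Omega'=[-1,2]^d$.

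Let $0<\beta_1\le\dots\le\beta_d<\infty$, and put
$$\underline\beta=\beta_1,\qquad \overline\beta=\beta_d,\qquad \tilde\beta=\Big(\sum_{i=1}^d\frac1{\beta_i}\Big)^{-1},\qquad \alpha^*=1-\underline\beta/\overline\beta,\qquad m=\max\{2,\overline\beta/\underline\beta\}.$$
The $\mathcal C^m$ norm bounds the derivatives up to order $\lceil m\rceil-1$ and the Hölder constants of the highest ones, with exponent $m-\lceil m\rceil+1$. Fix an integer $r>\overline\beta$, and let $\mathcal P_r$ be the polynomials of total degree less than $r$. The norm $\|\cdot\|$ is Euclidean. Constants in $\lesssim$ and $\asymp$ may depend on all fixed parameters, including $d$, but not on the target or its coordinates.

### 2.1 Chart fields

Fix $\Lambda\ge1$ and let $\mathbb B=\{u\in\mathbb R^d:\|u\|\le1/\Lambda\}$.

**Definition 1.** A *chart field of regularity* $\alpha\in(0,1]$ is a family of maps $\phi_x:\mathbb B\to\mathbb R^d$, $x\in\mathbb R^d$, such that for all $x,x'$ and $u\in\mathbb B$:

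- **(C1)** $\phi_x(0)=0$, $\ \|\phi_x\|_{\mathcal C^m}\le\Lambda$, and $\|\phi_x(u)\|\ge\|u\|/\Lambda$;
- **(C2)** $\|\phi_x(u)-\phi_{x'}(u)\|\le\Lambda\|u\|\,\|x-x'\|^\alpha$.

Regularity $\alpha=0$ means (C1) together with Borel measurability in $x$.

The vector $\phi_x(u)$ gives the coordinates of $x+u$ as seen from $x$. Condition (C1) concerns one chart at a time. Condition (C2) is the only link between different charts.

### 2.2 Model of the true function

For $0<\epsilon\le1$, the *window* at $x$ is the curved box
$$E_x(\epsilon)=\{x+u:\ u\in\mathbb B,\ |\phi_{x,i}(u)|\le\epsilon^{1/\beta_i}\ \ (i=1,\dots,d)\}.$$
For small $\epsilon$ its volume is of order $\epsilon^{1/\tilde\beta}$.

**Definition 2.** For $1\le p<\infty$, let
$$w_p(f,\epsilon)=\Big(\int_{\Omega'}\epsilon^{-1/\tilde\beta}\inf_{P\in\mathcal P_r}\|f-P\|^p_{L^p(E_x(\epsilon))}\,dx\Big)^{1/p},\qquad w_\infty(f,\epsilon)=\sup_{x\in\Omega'}\inf_{P\in\mathcal P_r}\sup_{E_x(\epsilon)}|f-P| .$$
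The class $\mathcal H^{\beta,\alpha}_p$ consists of the Borel functions $f:\mathbb R^d\to[-1,1]$ such that, for *some* chart field of regularity $\alpha$, we have $w_p(f,\epsilon)\le\epsilon$ for all $\epsilon\in(0,1]$.

The chart field depends on $f$ and is unknown to the learner. In lower bounds, $\Lambda$ is any sufficiently large constant.

**Examples.**

**(a) Fixed axes.** For $\phi_x(u)=u$, Definition 2 is the description of the anisotropic Besov space $B^\beta_{p,\infty}$ by local polynomial approximation. Taking $\phi_x(u)=Au$ allows an unknown linear change of variables.

**(b) Moving frames.** Let $\phi_x(u)=A(x)u$, where $A(x)$ is orthogonal and $\alpha$-Hölder. The rows of $A$ need not be tangent to any foliation.

**(c) Data augmentation.** Let $T(x,h)$, $h\in\mathbb R^d$, be a perturbation of the input with $T(x,0)=x$. Suppose $T$ is uniformly smooth in $h$, and $\partial_hT$ is uniformly invertible and $\alpha$-Hölder in $x$. The local inverses of $h\mapsto T(x,h)-x$ form a chart field. Then $f:\mathbb R^d\to[-1,1]$ belongs to $\mathcal H^{\beta,\alpha}_\infty$ as soon as
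$$|f(T(x,h))-f(x)|\le\max_i|h_i|^{\beta_i}.$$
A large $\beta_i$ expresses approximate invariance under the $i$th perturbation. The perturbations need not commute or form a group.

**Related work.** The closest work is Suzuki and Nitanda (2021), whose estimator we use. Yang and Fan (2026) refine the network bounds for fixed axes. A single unknown rotation is studied by Goldenshluger and Lepski (2008) and Serdyukova (2026). Varying directions arise in bandelet approximation (Le Pennec and Mallat, 2005) and in models built on a tubular neighborhood of a manifold (Cloninger and Klock, 2021; Berenfeld et al., 2022; Kokot et al., 2026; Wu and Maggioni, 2026). In those settings a flow or a projection supplies coordinates shared by nearby points.

Dahmen et al. (2010) define Besov spaces from ellipsoid covers in which intersecting ellipsoids of the same scale have comparable shapes. In example (b), this is guaranteed only when $\overline\beta/\underline\beta\le1+\alpha$, a range too narrow to avoid the curse of dimensionality. We obtain the full rate for $\overline\beta/\underline\beta\le1/(1-\alpha)$, where intersecting windows may have very different shapes.

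Our covering argument adapts a classical fact of dimension theory: $d$ closed sets separating the $d$ pairs of opposite faces of a cube must meet (Hurewicz and Wallman, 1941). The bad behavior of rough direction fields goes back to Nikodym (1927), and the special role of Lipschitz fields is familiar in differentiation theory (Lacey and Li, 2010). Our lower bounds use boundary fragments (Korostelev and Tsybakov, 1993) and the fibration of $\mathbb R^3$ by skew lines (see Ovsienko and Tabachnikov, 2013).

## 3 Approximation error analysis

Let $\eta(t)=\max\{t,0\}$. Let $\Phi(L,W,S,B)$ be the ReLU networks of depth $L$ and width $W$ with at most $S$ nonzero parameters, each bounded by $B$. For a sufficiently large constant $C$, write
$$\Phi_N=\Phi(C\log N,\ CN,\ CN\log N,\ N^C).$$
For $0<\alpha\le1$, define
$$\frac1{\tilde\beta_\alpha}=\sum_{i=1}^d\max\Big\{\frac1{\beta_i},\ \frac1\alpha\Big(\frac1{\beta_i}-\frac1{\overline\beta}\Big)\Big\},\qquad \gamma=\tilde\beta_\alpha-\frac1p\Big(1-\frac{\tilde\beta_\alpha}{\tilde\beta}\Big).$$
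Directly from these definitions,
$$\gamma=\tilde\beta\quad\text{if }\alpha\ge\alpha^*,\qquad\qquad \gamma=\tilde\beta_\alpha\ge\alpha\tilde\beta\quad\text{if }p=\infty. \tag{1}$$

The main difficulty is to cover $\Omega$ with few windows. A lower bound on their volumes is not enough, since the windows of many points can all bend away into the same region. The next proposition shows that continuity prevents this. The centers can even be chosen without knowing the charts.

**Proposition 1 (Universal centers).** Let $0<\alpha\le1$ and $0<c\le1/(4\Lambda\sqrt d)$. There are $c',\epsilon_0>0$ with the following property. For $\epsilon\le\epsilon_0$ and $\theta\in[0,1)^d$, put
$$\ell_i=\epsilon^{1/\beta_i},\qquad\delta_i=c'\min\{\ell_i,(\ell_i/\ell_d)^{1/\alpha}\},$$
$$Z_\theta=\Omega'\cap\bigcup_{\pi}\{z:\ z_{\pi(i)}\in\delta_i(\theta_i+\mathbb Z)\ \text{ for all }i\},$$
where $\pi$ runs over the permutations of $\{1,\dots,d\}$. For almost every $\theta$, every chart field of regularity $\alpha$ and every $\bar x\in\Omega$, there is $z\in Z_\theta$ with
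$$\|\bar x-z\|\le\ell_d,\qquad|\phi_{z,i}(\bar x-z)|\le c\,\ell_i\quad(i=1,\dots,d).$$

Note that $|Z_\theta|\lesssim\prod_i\delta_i^{-1}\asymp\epsilon^{-1/\tilde\beta_\alpha}$. Assigning one small subnetwork to each center gives the following bound.

**Theorem 1.** Let $0<\alpha\le1$ and $1\le p\le\infty$. For all large $N$,
$$\sup_{f\in\mathcal H^{\beta,\alpha}_p}\ \inf_{\check f\in\Phi_N}\|f-\check f\|_{L^p(\Omega)}\lesssim N^{-\gamma}.$$
For $p=\infty$, the error bound holds at every point of $\Omega$.

Both proofs are in Appendix A. The network never approximates the map $x\mapsto\phi_x$, which would be a $d$-dimensional problem of smoothness $\alpha$. It stores only the charts at the points of $Z_\theta$.

## 4 Estimation error analysis

Let $[t]$ denote the clipping of $t$ to $[-1,1]$. We use the least squares estimator
$$\hat f\in\operatorname*{argmin}_{[f]:\ f\in\Phi_N}\ \sum_{i=1}^n\big(y_i-[f(x_i)]\big)^2 .$$

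**Theorem 2.** Let $0<\alpha\le1$, $2\le p\le\infty$ and $\gamma>0$. If $p<\infty$, assume that $P_X$ has a bounded density. If $p=\infty$, let $P_X$ be arbitrary. With $N\asymp n^{1/(2\gamma+1)}$,
$$\sup_{f^\circ\in\mathcal H^{\beta,\alpha}_p}\mathrm E\|\hat f-f^\circ\|^2_{L^2(P_X)}\lesssim n^{-\frac{2\gamma}{2\gamma+1}}\log(n)^3 .$$
In particular, the rate is $n^{-2\tilde\beta/(2\tilde\beta+1)}\log(n)^3$ whenever $\alpha\ge\alpha^*$.

The proof is in Appendix B. As an example, take $\beta=(1,d,\dots,d)$ and $p=\infty$. The target is then Lipschitz, and very smooth along some hypersurface through each point. Here $\tilde\beta>1/2$, so by (1) the error is at most of order $n^{-\alpha/(1+\alpha)}\log(n)^3$ in every dimension.

## 5 Minimax optimal rate

Write $R_*(\mathcal H)=\inf_{\hat f}\sup_{f^\circ\in\mathcal H}\mathrm E\|\hat f-f^\circ\|^2_{L^2(P_X)}$, where the infimum is over all estimators.

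**Theorem 3.** Let $P_X$ be uniform on $\Omega$.

**(a)** For all $\beta$, $\alpha$ and $p$, we have $R_*(\mathcal H^{\beta,\alpha}_p)\gtrsim n^{-2\tilde\beta/(2\tilde\beta+1)}$.

For the next two parts, let $2\le p<\infty$ and $\beta=(\underline\beta,\overline\beta,\dots,\overline\beta)$, with $\underline\beta<1/p$ and $\tilde\beta>1/(d-1)$.

**(b) Sharp threshold.** For every $0<\alpha<\alpha^*$ there is $\gamma'<\tilde\beta$ such that
$$R_*(\mathcal H^{\beta,\alpha}_p)\gtrsim n^{-2\gamma'/(2\gamma'+1)} .$$

**(c) Measurable charts.** $R_*(\mathcal H^{\beta,0}_p)\gtrsim n^{-2/(d+1)}$, however large $\overline\beta$ is.

The proof is in Appendix C. For the classes in (b), Theorems 2 and 3 show that the rate $n^{-2\tilde\beta/(2\tilde\beta+1)}$ is attainable up to logarithms **if and only if** $\alpha\ge1-\underline\beta/\overline\beta$.

The threshold has a geometric meaning. Moving the center of a window by its thickness $\ell_1$ can move its far end by $\ell_d\ell_1^\alpha$. This is at most $\ell_1$ exactly when $\alpha\ge\alpha^*$. Below the threshold, windows on the two sides of a boundary can bend away from it fast enough to hide its roughness.

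The targets in (b) and (c) have jumps. The next theorem shows that continuity of the charts is also needed when the smoothness condition holds uniformly at every point.

**Theorem 4.** Let $M=\lceil3r\overline\beta/(r-\overline\beta)\rceil$ and $k=2M+2<d$. Suppose $\beta_1=\dots=\beta_k=\underline\beta\le1$ and $\beta_{k+1}=\dots=\beta_d=\overline\beta$. If $P_X$ is uniform on the face $\{0\}^{k-1}\times[0,1]^{d-k+1}$, then
$$R_*(\mathcal H^{\beta,0}_\infty)\gtrsim n^{-\frac{6\underline\beta}{6\underline\beta+d-k+1}} .$$
This remains true if all charts are required to be quadratic polynomials.

The proof is in Appendix D. For instance, take $\underline\beta=1$, $\overline\beta=\lceil\sqrt d\rceil$ and $r=2\overline\beta$, so that $1/\tilde\beta=O(\sqrt d)$. For any fixed $\alpha>0$, Theorem 2 gives an exponent of order at least $\alpha/\sqrt d$ under every design. For $\alpha=0$, the exponent drops to $O(1/d)$ under this design, the same order as for all Lipschitz functions.

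## 6 Suboptimality of linear estimators

A linear estimator has the form $\hat f(x)=\sum_iy_i\varphi_i(x;x_1,\dots,x_n)$. Kernel ridge regression is an example. Let $R_*^{\rm lin}$ be the minimax risk over such estimators. For comparison, we record a bound that follows from a classical orthogonality argument (Donoho et al., 1990; Barron, 1993).

**Proposition 2.** If $P_X$ is uniform on $\Omega$, then for all $\alpha$ and $p$,
$$R_*^{\rm lin}(\mathcal H^{\beta,\alpha}_p)\gtrsim n^{-2\underline\beta/(2\underline\beta+d)} .$$

The proof is in Appendix E. For $\beta=(1,d,\dots,d)$, $p\ge2$ and Lipschitz charts, the errors compare as follows, up to logarithms:
$$\text{linear: at least }n^{-2/(d+2)},\qquad\qquad\text{deep: at most }n^{-1/2}.$$

## 7 Conclusion

The adaptivity of deep learning to anisotropic smoothness does not require a global coordinate system. Local coordinates of Hölder regularity $1-\underline\beta/\overline\beta$ give the full rate, and this regularity cannot be reduced in general. For $p=\infty$, any positive Hölder regularity preserves the intrinsic dimensionality up to the factor $1/\alpha$. Anisotropic smoothness at each point separately does not preserve it.

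**Limitations of this work.** We do not determine the exact exponent below the threshold. Sharpness of the threshold is proved for the classes in Theorem 3(b), and we do not know whether a smaller positive $\alpha$ suffices when $p=\infty$. The estimation bound does not cover $p<2$, which is understood for fixed axes. Constants depend on $d$, and we do not analyze how to compute the least squares estimator.

# Appendix

## A Proofs of approximation error bounds

### A.1 Proof of Proposition 1

For almost every $\theta$, the $d$ sets $\delta_i(\theta_i+\mathbb Z)$ are pairwise disjoint. Fix such a $\theta$ and let
$$\Gamma_i=\{x:\ x_j\in\delta_i(\theta_i+\mathbb Z)\text{ for some }j\}.$$
This union of hyperplanes cuts $\mathbb R^d$ into open cubes of side $\delta_i$. A point of $\bigcap_i\Gamma_i$ must use a different coordinate $j$ for each $i$. Hence $Z_\theta=\Omega'\cap\bigcap_i\Gamma_i$.

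Fix $\bar x\in\Omega$. Take $\epsilon_0$ small enough that $2\ell_d\le1/\Lambda$, and define
$$G(x)=\phi_x(\bar x-x)\qquad(\|x-\bar x\|\le2\ell_d).$$
By (C1) and (C2),
$$\|G(x)-G(x')\|\lesssim\|x-x'\|+\ell_d\|x-x'\|^\alpha .$$
Let $\mathcal B$ be the closed ball of radius $\ell_d$ around $\bar x$. If $c'\le c$ is small enough, every cube cut out by $\Gamma_i$ that meets $\mathcal B$ lies in the domain of $G$, and $G_i$ oscillates by at most $c\ell_i$ on it.

On each such cube, let $s_i\in\{-1,1\}$ be the sign of $G_i$ at its center, with the sign of $0$ taken to be $1$. Put $s_i=0$ on $\Gamma_i$. For $x\in\mathcal B$, define
$$\tilde G_i(x)=s_i(x)\operatorname{dist}(x,\Gamma_i)+\operatorname{sign}(G_i(x))\,\big(|G_i(x)|-c\ell_i\big)_+ .$$
This function is continuous, and $|\tilde G_i-G_i|\le\delta_i+c\ell_i\le2c\ell_d$.

If $|G_i(x)|>c\ell_i$, the second term is nonzero. By the oscillation bound, the first term is then zero or has the same sign. Therefore
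$$\tilde G_i(x)=0\quad\Longrightarrow\quad|G_i(x)|\le c\ell_i\ \text{ and }\ x\in\Gamma_i. \tag{2}$$

It remains to find a zero of $\tilde G$. Let $A$ be the derivative of $\phi_{\bar x}$ at $0$. By (C1), $\|A^{-1}\|\le\Lambda$. By (C2) and $m\ge2$, we have $\|G(x)-A(\bar x-x)\|\lesssim\ell_d^{1+\alpha}$ on $\mathcal B$. Consequently, for $x\in\mathcal B$ and $\epsilon_0$ small,
$$\|x+A^{-1}\tilde G(x)-\bar x\|\le2\Lambda\sqrt d\,c\,\ell_d+O(\ell_d^{1+\alpha})\le\ell_d .$$
Thus $x\mapsto x+A^{-1}\tilde G(x)$ maps $\mathcal B$ continuously into itself. Brouwer's theorem gives $z\in\mathcal B\subset\Omega'$ with $\tilde G(z)=0$. By (2), this $z$ has the required properties. ∎

### A.2 Proof of Theorem 1

We use a standard consequence of the ReLU multiplication network (Yarotsky, 2017; Schmidt-Hieber, 2020). A polynomial of bounded degree with coefficients at most $\epsilon^{-O(1)}$ can be approximated on $[-2,2]^d$ to within any fixed power of $\epsilon$. The network has bounded width, depth $O(\log(1/\epsilon))$ and weights at most $\epsilon^{-O(1)}$.

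Let $f\in\mathcal H^{\beta,\alpha}_p$ with chart field $\phi$. Put $\epsilon=N^{-\tilde\beta_\alpha}$ and $E_z=E_z(\epsilon)$.

**Gates.** Let $T_z$ be the Taylor polynomial of $\phi_z$ at $0$ of degree $\lceil m\rceil-1$. Then $\|\phi_z(u)-T_z(u)\|\le C_1\|u\|^m$. Choose $c_1\le1$ with $C_1c_1^m\le1/8$, and a network $\check T_z$ within $\ell_1/8$ of $T_z$. Since $\ell_d^m\le\ell_1$,
$$\|\check T_z(u)-\phi_z(u)\|\le\ell_1/4\qquad\text{for }\|u\|\le c_1\ell_d .$$
Define the ReLU network
$$g_z(x)=\max\Big\{\max_i\frac{|\check T_{z,i}(x-z)|}{\ell_i},\ \frac{\sqrt d\,\|x-z\|_\infty}{c_1\ell_d}\Big\}.$$
If $g_z(x)\le3/4$, then $\|x-z\|\le c_1\ell_d$ and $|\phi_{z,i}(x-z)|\le\ell_i$ for all $i$. Hence $x\in E_z$.

Apply Proposition 1 with $c=c_1/(4\Lambda d)$. Then $|Z_\theta|\lesssim N$. For $x\in\Omega$, let $z\in Z_\theta$ be the center it supplies. By (C1), $\|x-z\|\le\Lambda\sqrt d\,c\,\ell_d$. It follows that $g_z(x)\le c+1/4\le1/2$.

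**The network.** Let $P_z\in\mathcal P_r$ be a best approximation of $f$ in $L^p(E_z)$, using the supremum norm if $p=\infty$. Its norm is $O(1)$, and $E_z$ contains a ball of radius $\gtrsim\ell_1$. So the coefficients of $P_z$ are at most $\epsilon^{-O(1)}$. Let $\check P_z$ be a network within $\epsilon$ of $P_z$ on $\Omega$, and set
$$\check f(x)=\max_{z\in Z_\theta}\Big\{[\check P_z(x)]-8\,\eta\big(g_z(x)-\tfrac12\big)\Big\}.$$
A maximum of $O(N)$ numbers needs depth $O(\log N)$ and $O(N)$ parameters. Hence $\check f\in\Phi_N$.

At each $x\in\Omega$, some $z$ has $g_z(x)\le1/2$, and then $\check f(x)\ge[\check P_z(x)]\ge-1$. Terms with $g_z(x)>3/4$ are below $-1$ and cannot attain the maximum. So $\check f(x)$ lies between two values $[\check P_z(x)]$ with $x\in E_z$. As $|f|\le1$, this gives
$$|\check f(x)-f(x)|\le\epsilon+\max_{z\in Z_\theta:\ x\in E_z}|f(x)-P_z(x)|. \tag{3}$$

**The error.** For $p=\infty$, the right side of (3) is at most $2\epsilon=2N^{-\gamma}$. For $p<\infty$, averaging over the shifts gives
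$$\int_{[0,1)^d}\sum_{z\in Z_\theta}\|f-P_z\|^p_{L^p(E_z)}\,d\theta\le\frac{d!}{\prod_i\delta_i}\,\epsilon^{1/\tilde\beta}\,w_p(f,\epsilon)^p\lesssim N\epsilon^{1/\tilde\beta+p}=N^{-p\gamma}.$$
Choose a $\theta$ allowed by Proposition 1 for which the sum is at most twice this bound. Since $\epsilon\le N^{-\gamma}$, (3) yields $\|\check f-f\|_{L^p(\Omega)}\lesssim N^{-\gamma}$. ∎

## B Proof of the estimation error bound (Theorem 2)

We use two results stated in the appendix of Suzuki and Nitanda (2021); see also Schmidt-Hieber (2020) and Hayakawa and Suzuki (2020). First, if $f^\circ$ and all members of a class $\mathcal F$ are bounded by one, the least squares estimator over $\mathcal F$ satisfies
$$\mathrm E\|\hat f-f^\circ\|^2_{L^2(P_X)}\lesssim\inf_{f\in\mathcal F}\|f-f^\circ\|^2_{L^2(P_X)}+\frac{1+\log\mathcal N(1/n,\mathcal F,\|\cdot\|_\infty)}n ,$$
where $\mathcal N$ is the covering number. Second,
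$$\log\mathcal N(1/n,\Phi(L,W,S,B),\|\cdot\|_\infty)\le2SL\log\big((B\vee1)(W+1)\big)+S\log(nL).$$

Clipping increases neither the covering number nor the approximation error. Under the assumptions on $p$ and $P_X$, Theorem 1 bounds the approximation error in $L^2(P_X)$ by $O(N^{-\gamma})$. The risk is therefore
$$\lesssim N^{-2\gamma}+\frac{N\log(n)^3}{n},$$
and the stated choice of $N$ proves the theorem. ∎

## C Minimax lower bounds (Theorem 3)

We use the following form of Assouad's lemma (Tsybakov, 2009, Section 2.7).

**Lemma 1.** Suppose $\mathcal H$ contains $f_0+\sum_{\nu=1}^N\omega_\nu\varphi_\nu$ for all $\omega\in\{0,1\}^N$, where the $\varphi_\nu$ have disjoint supports and $\|\varphi_\nu\|^2_{L^2(P_X)}\asymp1/n$. Then $R_*(\mathcal H)\gtrsim N/n$.

All charts below preserve volume, so $|E_x(\epsilon)|\le2^d\epsilon^{1/\tilde\beta}$. For $p<\infty$ this gives
$$w_p(f,\epsilon)^p\lesssim\int_{\Omega'}\inf_{P\in\mathcal P_r}\sup_{E_x(\epsilon)}|f-P|^p\,dx. \tag{4}$$

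### C.1 Proof of (a)

Use $\phi_x(u)=u$. Place $N\asymp h^{-1/\tilde\beta}$ disjoint rescaled copies of a smooth bump in $\Omega$, with height $ch$ and side lengths $h^{1/\beta_i}$. By Taylor's theorem, any sum of them is within a constant times
$$ch\min\{1,(\epsilon/h)^{r/\overline\beta}\}\le c\epsilon$$
of a polynomial on each $E_x(\epsilon)$. For small $c$, all these sums belong to the class. Apply Lemma 1 with $h^2/N\asymp1/n$. ∎

### C.2 Proof of (b)

The assumptions imply $\overline\beta>1$ and $m=\overline\beta/\underline\beta>2$. Put $\kappa=\lceil m\rceil-1\ge2$. Write $x=(z,a)\in\mathbb R\times\mathbb R^{d-1}$, and let $\tau>0$ be small. We first build an example whose charts have a large Hölder constant, and then reduce that constant by rescaling.

**Step 1: Rough boundaries.** Fix a smooth nonzero $\psi\ge0$ supported in $(0,1)^{d-1}$, with $\psi$, $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$ at most one. For bits $\omega_{j,\nu}\in\{0,1\}$, let
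$$g_j(a)=\tau^2\sum_{\nu\in\mathbb Z^{d-1}}\omega_{j,\nu}\,\psi(a/\tau-\nu)\qquad(j\in\mathbb Z).$$
Define $F(z,a)=(-1)^j$ when $j+g_j(a)\le z<j+1+g_{j+1}(a)$.

Given $x$ with $-1/2\le z-j<1/2$, let $\zeta=z-j-g_j(a)$ be its height above the $j$th boundary. Put
$$\delta=\tau^{\kappa/(1-p\underline\beta)},\qquad\chi(v)=\min\{1,(2-|v|)_+\},\qquad\mu=\chi(8\zeta),\qquad\vartheta=\chi(\zeta/\delta).$$
Let $T(t)$ be the sum of the terms of degrees $2,\dots,\kappa$ in the Taylor expansion of $g_j(a+t)$. Define
$$Q_x(t)=\mu\,\nabla g_j(a)^\top t+\vartheta\,T(t)+\mu(1-\vartheta)\operatorname{sign}(\zeta)\|t\|^2 .$$
The graph of $Q_x$ follows the boundary when $x$ is very close to it. A little farther out, it bends away from the boundary.

The polynomial $Q_x$ has no constant term, and its coefficients are $O(\tau^{-\kappa})$. They vanish when $|\zeta|\ge1/4$, so they do not jump when $j$ changes. They are Lipschitz in $x\in\mathbb R^d$ with constant $\tau^{-O(1)}$.

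**Step 2: Few windows cross a boundary.** For $0<\rho\le1/10$, call $x$ *bad* if $F$ is not constant on
$$\{(z+v,a+t):\ \|t\|\le\rho,\ |v-Q_x(t)|\le\rho^m\}.$$
We claim that
$$x\text{ is bad}\quad\Longrightarrow\quad|\zeta|\lesssim\rho^{p\overline\beta}. \tag{5}$$
Put $D(t)=Q_x(t)-g_j(a+t)+g_j(a)$. A point of this set has height within $\rho^m$ of $\zeta+D(t)$ above the $j$th boundary. When $\vartheta=0$, we have $|D(t)|\le\tau\rho+\rho^2+\tau^2\le1/20$. There are three cases.

- If $|\zeta|\ge1/8$, this bound shows that $x$ is not bad.
- If $2\delta\le|\zeta|<1/8$, then $\mu=1$ and $\vartheta=0$. Since $\|\nabla^2g_j\|\le1$, we have $\operatorname{sign}(\zeta)D(t)\ge\|t\|^2/2$. So $x$ is not bad when $|\zeta|>\rho^m$.
- If $|\zeta|<2\delta$, then $D$ is a convex combination of the function in the previous case and a Taylor remainder of size at most $C\tau^{-\kappa}\rho^m$. So $x$ is not bad when $|\zeta|>(C+1)\tau^{-\kappa}\rho^m$.

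In each of these conclusions the height keeps its sign and stays below $3/4$ in absolute value, so no other boundary is reached either. A bad $x$ therefore satisfies
$$|\zeta|\lesssim\rho^m+\min\{\delta,\tau^{-\kappa}\rho^m\}\le\rho^m+\delta^{1-p\underline\beta}(\tau^{-\kappa}\rho^m)^{p\underline\beta}\le2\rho^{p\overline\beta}.$$
Here we used $p\underline\beta<1$ and $m\underline\beta=\overline\beta$. This proves (5).

**Step 3: Rescaling.** Let $b$ be a smooth function equal to one on the unit ball and supported in the ball of radius two. Put
$$R=\tau^{-\kappa/(m-\kappa)},\qquad q_x(t)=b(t/R)\,Q_x(t).$$
The $\kappa$th derivatives of $q_x$ have $(m-\kappa)$-Hölder constant $\lesssim\tau^{-\kappa}R^{\kappa-m}=1$. By Step 1, there is a constant $C_2$ such that
$$|q_x(t)-q_{x'}(t)|\le\tau^{-C_2}\|t\|\min\{1,\|x-x'\|\}.$$

Let $\lambda=\tau^K$ for a large constant $K$. Write $\hat x=(z/\lambda^m,a/\lambda)$ and define
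$$f(x)=c\lambda^{\overline\beta}F(\hat x),\qquad\phi_x(v,t)=\big(v-\lambda^mq_{\hat x}(t/\lambda),\ t\big).$$
The rescaling preserves the Hölder constant of the $\kappa$th derivatives of $q_{\hat x}$. For large $K$, the rescaled function is supported in $\|t\|\le2\lambda R\le1$, so its whole $\mathcal C^m$ norm is $O(1)$. This gives (C1). Moreover,
$$\|\phi_x(u)-\phi_{x'}(u)\|\le\tau^{-C_2}\lambda^{m(1-\alpha)-1}\,\|u\|\,\|x-x'\|^\alpha .$$
The exponent $m(1-\alpha)-1$ is positive exactly when $\alpha<\alpha^*$. So (C2) holds for $K$ large enough.

Given $\epsilon$, let $\rho=\sqrt d\,\epsilon^{1/\overline\beta}/\lambda$. If $\rho>1/10$, then $w_p(f,\epsilon)\lesssim c\lambda^{\overline\beta}\lesssim c\epsilon$ by (4). If $\rho\le1/10$, then $f$ is constant on $E_x(\epsilon)$ unless $\hat x$ is bad. By (5), such $x$ occupy a volume $\lesssim\rho^{p\overline\beta}$ in $\Omega'$. Then (4) gives
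$$w_p(f,\epsilon)\lesssim c\lambda^{\overline\beta}\rho^{\overline\beta}\lesssim c\epsilon .$$
For small $c$, we conclude that $f\in\mathcal H^{\beta,\alpha}_p$ for every choice of the bits.

**Step 4: Counting.** The number of bits whose bumps lie in $\Omega$ is
$$N\asymp\lambda^{-m}(\tau\lambda)^{-(d-1)}=\lambda^{-\overline\beta/\tilde\beta}\,\tau^{-(d-1)}.$$
Set the other bits to zero. Each of the $N$ bits changes $f$ by $2c\lambda^{\overline\beta}$ on a set of volume $\asymp\tau^2/N$, and these sets are disjoint. We have $\lambda^{\overline\beta}\tau\asymp N^{-\gamma'}$ with
$$\gamma'=\frac{K\overline\beta+1}{K\overline\beta/\tilde\beta+d-1}.$$
Since $1/(d-1)<\tilde\beta$, we get $\gamma'<\tilde\beta$. Choose $\tau$ so that $N^{2\gamma'+1}\asymp n$, and apply Lemma 1. ∎

### C.3 Proof of (c)

Repeat the construction with $\vartheta\equiv0$, $R=1$ and $\lambda=1/2$. The charts are measurable in $x$ and satisfy (C1), and (C2) is not required. The second case of Step 2 now covers all $|\zeta|<1/8$, so (5) still holds. There are $N\asymp\tau^{-(d-1)}$ disjoint perturbations, each of squared norm $\asymp\tau^{d+1}$. Lemma 1 with $\tau\asymp n^{-1/(d+1)}$ gives the claim. ∎

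## D Lower bound without continuity (Theorem 4)

The construction uses a function that records a value $g$ at the origin, almost forgets it far away, and is nevertheless constant along a ray from every point. We identify $\mathbb R\times\mathbb C^M$ with $\mathbb R^{k-1}$.

**Lemma 2.** There is a smooth $H:\mathbb R^{k-1}\times[0,1]\to[0,1]$, with all derivatives bounded, that has the following properties. Here $Y$ denotes the first coordinate of $V\in\mathbb R^{k-1}$.

1. $H(0,0)=0$ and $H(0,1)=1$.
2. $|H(V,g)-H(V,g')|\lesssim(1+|Y|)^{-M}$.
3. For every $(V,g)$ and $s\in\{-1,1\}$, there is $e\in[-1,1]^{k-1}$ with first coordinate $s$ such that $H(V+te,g)=H(V,g)$ for all $t\ge0$. The vector $e$ is a Borel function of $(V,g,s)$.

*Proof.* Take a smooth $\chi:\mathbb C\to[0,1]$ that vanishes outside the open unit disc, with $\chi(0)=0$ and $\chi(1/(2\mathrm i))=1$. For $V=(Y,X_1,\dots,X_M)$, put
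$$h_0=g,\qquad U_j=\frac{X_j+h_{j-1}}{Y+2\mathrm i},\qquad h_j=\chi(U_j),\qquad H=h_M .$$
The derivatives of $U_j$ in $(X_j,h_{j-1},Y)$ are bounded where $|U_j|\le1$. Hence all derivatives of $H$ are bounded. Property 1 is immediate. Each step is Lipschitz in $h_{j-1}$ with constant $\lesssim(1+|Y|)^{-1}$, which gives property 2.

For property 3, let $Y$ move with velocity $s$, and suppose inductively that $h_{j-1}$ stays constant. If $|U_j|\le1$, move $X_j$ with velocity $sU_j$. Then $U_j$ stays constant. If $|U_j|>1$, move $X_j$ with velocity $(X_j+h_{j-1})/|X_j+h_{j-1}|$. The modulus of the numerator then grows at unit speed, and that of the denominator grows at most at unit speed. So $|U_j|>1$ and $h_j=0$ throughout. ∎

**The functions.** Write $x=(z,a)\in\mathbb R^{k-1}\times\mathbb R^{d'}$, where $d'=d-k+1$, and let $z_1$ be the first coordinate of $z$. Take a smooth $\psi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $(-2,2)$. For small $h>0$ and bits $\omega_\nu$, define
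$$g(x)=\psi\Big(\frac{z_1}{h^2}\Big)\sum_{\nu\in8h\mathbb Z^{d'}}\omega_\nu\,\psi\Big(\frac{\|a-\nu\|^2-z_1}{h^2}\Big),$$
$$F(x)=H\big(z/h^3,\,g(x)\big),\qquad f=ch^{3\underline\beta}F .$$
The $\nu$th term of $g$ vanishes unless $\|a-\nu\|<2h$, so the terms have disjoint supports. Derivatives of $F$ of order $j$ are $O(h^{-3j})$. Since $\underline\beta\le1$ and $0\le F\le1$,
$$|f(x)-f(x')|\lesssim c\,\|x-x'\|^{\underline\beta}. \tag{6}$$

**The charts.** Fix $x=(z,a)$ and let $\nu$ be a lattice point nearest to $a$. Put $s=1$ if $z_1\ge-h^2$, and $s=-1$ otherwise. Take $e$ from Lemma 2 for $(z/h^3,g(x),s)$. Choose an orthogonal matrix $O$ whose first row spans a line containing $a-\nu$. All these choices can be made measurably in $x$. Define
$$\phi_x(v,t)=\big(v-\|t\|^2e,\ Ot\big).$$
These quadratic charts satisfy (C1). Their first $k$ coordinates vanish on the manifold
$$x(t)=\big(z+\|t\|^2e,\ a+t\big),\qquad(Ot)_1=0 .$$
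We claim that on this whole manifold
$$|F(x(t))-F(x)|\lesssim h^M. \tag{7}$$

By property 3, $F(x)=H\big((z+\|t\|^2e)/h^3,\,g(x)\big)$. Let $z_1'=z_1+s\|t\|^2$. If $|z_1'|\ge h^2$, then (7) follows from property 2.

If $|z_1'|<h^2$, then necessarily $s=1$, $-h^2\le z_1\le z_1'<h^2$ and $\|t\|<2h$. The first factor of $g$ equals one at both $x$ and $x(t)$. Every lattice point other than $\nu$ is at distance at least $4h$ from $a$, so its term vanishes at both points. Since $t\perp a-\nu$,
$$\|a+t-\nu\|^2-z_1'=\|a-\nu\|^2-z_1 .$$
Hence $g(x(t))=g(x)$ and $F(x(t))=F(x)$. This proves (7).

**Membership in the class.** Let $(z+v,a+t)\in E_x(\epsilon)$, and let $t'$ be the orthogonal projection of $t$ onto $\{(Ot)_1=0\}$. The point lies within $O(\epsilon^{1/\underline\beta})$ of $x(t')$, and $\|t'\|\lesssim\epsilon^{1/\overline\beta}$. By (6), replacing it by $x(t')$ changes $f$ by $O(c\epsilon)$.

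Approximate $t'\mapsto F(x(t'))$ either by a constant, using (7), or by its Taylor polynomial of degree $r-1$. The better of the two has error at most a constant times
$$\min\big\{h^M,(\epsilon^{1/\overline\beta}/h^3)^r\big\}\le h^{M(1-\overline\beta/r)}\big(\epsilon^{1/\overline\beta}/h^3\big)^{\overline\beta}\le\epsilon ,$$
by the choice of $M$. As $t'$ is an affine function of the point, this approximant lies in $\mathcal P_r$. Thus $f\in\mathcal H^{\beta,0}_\infty$ for small $c$.

**Counting.** On the face $z=0$, we have $F=\omega_\nu$ where $\|a-\nu\|\le h$. Each bit affects only the ball $\|a-\nu\|<2h$. This gives $N\asymp h^{-d'}$ disjoint perturbations of squared $L^2(P_X)$ norm $\asymp h^{6\underline\beta+d'}$. Lemma 1 with $h\asymp n^{-1/(6\underline\beta+d')}$ completes the proof. ∎

## E Lower bound for linear estimators (Proposition 2)

For $j\in\{1,\dots,K\}^d$, the functions $e_j(x)=\sqrt2\cos(2\pi j^\top x)$ are orthonormal in $L^2(\Omega)$. Let $a=cK^{-\underline\beta}$, and use the constant orthogonal chart whose first axis is parallel to $j$. On each window, $ae_j$ is within a constant times $a\min\{1,K\epsilon^{1/\underline\beta}\}^r\le c\epsilon$ of a polynomial. So $ae_j\in\mathcal H^{\beta,\alpha}_p$ for small $c$.

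Suppose a linear estimator has worst-case risk $\mathcal R$. Taking $f^\circ=0$ gives $\sigma^2\,\mathrm E\sum_i\|\varphi_i\|^2_{L^2(\Omega)}\le\mathcal R$. If $\mathcal R\le a^2/4$, then taking $f^\circ=ae_j$ gives
$$\mathrm E\sum_ie_j(x_i)\langle\varphi_i,e_j\rangle\ge\tfrac12 .$$
Sum over $j$, and apply the Cauchy–Schwarz and Bessel inequalities:
$$K^d/2\le(2nK^d)^{1/2}(\mathcal R/\sigma^2)^{1/2}.$$
Therefore $\mathcal R\ge\min\{a^2/4,\ \sigma^2K^d/(8n)\}$ in all cases. Choosing $K\asymp n^{1/(2\underline\beta+d)}$ gives the claim. ∎
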